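# Learning Decision Regions in Spite of Local Minima and Attractors at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blackmore, Williamson and Mareels showed that the error surface of their learning algorithm has a single critical point when examples are uniformly distributed and the helpful examples sufficiently outweigh the harmful ones. We show that no such balance is needed for learning. For a nondegenerate target and estimates confined to a compact set, it is enough that each wrong estimate misclassifies *one* helpful point. With a stepsize schedule which does not depend on the problem, the estimates then converge almost surely, for every input density bounded above and below. With a constant stepsize $\mu$ and a comparably sharp squashing function, the fraction of time spent away from the target is at most $\mu^{c/\mu}$. Only the labels $\pm1$ are used, and no noise is added. The results cover stripes, and intersections of any number of generic half spaces in three or more dimensions. In both cases the error surface can have non-global local minima.

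**Key words:** error function, local minimum, attractor at infinity, learning, decision region, large deviations

**AMS Subject Classifications:** 68T05, 62L20

## 1 Introduction

In [4] Blackmore, Williamson and Mareels ask when the gradient descent algorithm of [3] finds the true decision region. Their main result, Theorem 3.2, separates good examples, which pull the estimate towards the true parameter, from bad ones. If examples are uniformly distributed and the good ones dominate by a stated margin, the error surface has only one critical point. The theorem requires a unique true parameter, and it settles neither the stripes nor the intersections of half spaces considered in [4]. The authors also suggest, without proof, that the estimates should spend most of their time near the global minimum even when local minima exist.

We prove a form of this suggestion. The domination condition is replaced by the existence of a single good misclassified point, and then by a reachability condition which permits several true parameters. Neither condition involves the input density. Our conclusions concern the algorithm itself, since the error surface can have local minima under these conditions. We assume independent examples, a nondegenerate target, and estimates kept in a compact set.

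Later criteria such as variational coherence [14] and aiming [8] still require the *average* update to point towards a minimizer. Among results which allow local minima, annealing [5, 6] relies on injected randomness. Wojtowytsch [13] obtains almost sure convergence when the noise vanishes at the global minimum and is unbounded elsewhere. The closest general theory is that of Azizian, Iutzeler, Malick and Mertikopoulos [2]. Assuming nondegenerate noise and finite transition costs, they show that stochastic gradient descent concentrates on the minimum of an energy, which need not be the minimum of the error. Shirokoff and Zaleski [12] give examples where sampling noise drives the estimates permanently away from the global minimum.

With binary labels the true parameter is not absorbing, and a mistake made close to it still causes an update of full size. Reaching it is therefore not enough. The main new point is that leaving it has infinite large deviations cost: escape has probability at most $e^{-c\ln(1/\mu)/\mu}$, while return has probability at least $e^{-L/\mu}$. This gap also leaves room for a universal stepsize schedule.

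Section 2 describes the algorithm and the theorem of [4], and section 3 gives the general results. Sections 4 and 5 treat stripes and intersections of half spaces. Section 6 answers a question from [4] about nonuniform examples, and section 7 lists what remains open. The main estimate is proved in the appendix.

## 2 Problem Formulation and Previous Results

The sample space $X\subset\mathbb R^n$ is compact and is the closure of its interior. The parametrization $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ is $C^2$, and $\nabla f$ is its gradient in the parameter $a$. Fix $a^*$ and write
$$f^*(x)=f(a^*,x),\qquad r(a,x)=f(a,x)-f^*(x),\qquad \Gamma=\{x\in X:f^*(x)=0\}.$$
A parameter $a$ is *true* if $r(a,\cdot)=0$ on $X$. It *misclassifies* $x$ if $f(a,x)f^*(x)<0$.

The examples $x_k$ are independent, with a common density on $X$ lying between two positive constants. Their labels are $y_k=\operatorname{sgn}f^*(x_k)$.

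**Algorithm 2.1**

**Step 0:** *Choose a compact set $A\subset\mathbb R^m$, a Borel map $\Pi:\mathbb R^m\to A$, a stepsize $\mu>0$, a sensitivity $\varepsilon\in(0,1/e)$, and $a_0\in A$.*

**Step 1:** *For $k\ge0$ compute*
$$\tilde a=a_k-\mu\,\nabla f(a_k,x_k)\,(g(a_k,x_k)-y_k),\qquad g=\frac2\pi\arctan\frac f\varepsilon. \tag{2.1}$$
*Put $a_{k+1}=\tilde a$ if $\tilde a\in A$, and $a_{k+1}=\Pi(\tilde a)$ otherwise.*

Recursion (2.1) is that of [3, 4]. The map $\Pi$ is the usual safeguard of recursive estimation [9].

The error surface studied in [4] is
$$J(a)=\mathbb E\Big[f(a,x)\big(g(a,x)-g(a^*,x)\big)-\frac\varepsilon\pi\ln\Big(1+\frac{f(a,x)^2}{\varepsilon^2}\Big)\Big].$$
The integrand is strictly convex in the value $f(a,x)$ and is least when that value is $f^*(x)$. So the global minima of $J$ are exactly the true parameters. If $\Gamma$ is a null set, then as $\varepsilon\to0$, $J$ converges locally uniformly to
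$$J_0(a)=\mathbb E\big[\,|f(a,x)|-yf(a,x)\big]. \tag{2.2}$$
There is an *attractor at infinity* if $\dot a=-\nabla J(a)$ has a solution which is unbounded in forward time.

Following [4], put
$$\mathcal F(a,x)=r(a,x)\,(a-a^*)^\top\nabla f(a,x),$$
and divide $X$ into the good set $S_a=\{\mathcal F\ge0\}$ and the bad set $T_a=\{\mathcal F<0\}$. Theorem 3.2 of [4] states that, for uniform examples, $a^*$ is the only critical point of $J$ if each $a\ne a^*$ admits $R_a\subset S_a$ with
$$\inf_{R_a}\mathcal F\ \operatorname{vol}R_a>\Big(1+\sup_{R_a}\frac{f^2}{\varepsilon^2}\Big)\sup_{T_a}|\mathcal F|\ \operatorname{vol}T_a. \tag{2.3}$$

The surface $J$ describes (2.1) when $\varepsilon$ is small, and there (2.3) is very restrictive. Suppose that $f$ is analytic, $f(a,\cdot)\not\equiv0$, and (2.3) holds at $a$ for arbitrarily small $\varepsilon$. If $T_a$ were nonempty it would have positive volume. This would force $\sup_{R_a}|f|=O(\varepsilon)$, so that $\operatorname{vol}R_a\to0$, contradicting (2.3). Hence $T_a$ is empty, and by analyticity $\mathcal F(a,x)>0$ for *almost every* $x$. We will need this inequality at only one misclassified point.

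## 3 Results

**Definition 3.1** *A true parameter $a$ is* regular *if $\partial f^*/\partial x\neq0$ on $\Gamma$ and the vectors $\nabla f(a,x)$, $x\in\Gamma\cap\operatorname{int}X$, span $\mathbb R^m$.*

Thus every change in a regular parameter moves the decision boundary to first order. Let $d(a)$ be the distance from $a$ to the set of true parameters in $A$, and write
$$s=\mu+\varepsilon\ln(1/\varepsilon).$$

### 3.1 Local minima

**Theorem 3.2** *Let $A$ be compact and convex, let $\Pi$ be the Euclidean projection onto $A$, and let $a^*\in\operatorname{int}A$ be regular. Assume that*
$$\text{each }a\in A\setminus\{a^*\}\text{ misclassifies some }x\in X\text{ with }\mathcal F(a,x)>0. \tag{3.1}$$
*Then the following hold for every $a_0\in A$.*

1. *There are $C,K,s_0>0$, independent of $\mu$, $\varepsilon$ and $a_0$, such that if $s\le s_0$ and $\delta\ge Cs$, then almost surely*
$$\limsup_{N\to\infty}\frac1N\#\{k<N:d(a_k)\ge\delta\}\le C\Big(1+\frac{\delta^2}{s}\Big)^{-K/\mu}. \tag{3.2}$$

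2. *Suppose instead that $(\mu,\varepsilon)=(\mu_j,\varepsilon_j)$ for $2^j\le k<2^{j+1}$, where*
$$s_j\to0,\qquad j\mu_j\to\infty,\qquad \frac{j\mu_j}{\ln(1/s_j)}\to0. \tag{3.3}$$
*Then $a_k$ converges almost surely to a true parameter.*

We say that the algorithm *learns* when both conclusions hold. The choice $\mu_j=\varepsilon_j=\sqrt{\ln j}/j$, for large $j$, satisfies (3.3) whatever the problem. If $\varepsilon\ln(1/\varepsilon)\le\mu$, then (3.2) places the estimates within a few update lengths of the target for most of the time. For fixed $\delta$ and small $\varepsilon\le\mu$, the bound is at most $\mu^{c/\mu}$ for some $c>0$.

Regularity is used through the next lemma.

**Lemma 3.3** *Let $a^*$ be regular. There is $c_1>0$ such that, whenever $d=\|a-a^*\|$ is small and positive, $a$ misclassifies a set $G_a\subset\operatorname{int}X$ of probability at least $c_1d$ on which $|r(a,x)|\ge c_1d$ and $\mathcal F(a,x)>0$.*

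**Proof:** Choose $m$ points of $\Gamma\cap\operatorname{int}X$ at which the vectors $\nabla f(a^*,x)$ are independent. There are $\beta>0$ and small balls about these points such that each unit vector $\omega$ satisfies $|\omega^\top\nabla f(a^*,x)|\ge3\beta$ throughout one of the balls. Take $\omega=(a-a^*)/d$. For small $d$, $r(a,\cdot)$ has constant sign on that ball, and $|r|\ge2\beta d$.

Let $G_a$ be the part of the ball where $f^*$ has the opposite sign and $|f^*|<\beta d$. These points are misclassified. Their volume is at least a constant times $d$, because $\partial f^*/\partial x\ne0$ at the centre. Finally $\mathcal F=r\,(r+O(d^2))>0$ on $G_a$. ∎

The following proposition is the main step. Its proof is in the appendix.

**Proposition 3.4** *Suppose that the true parameters in $A$ are finite in number, regular, and interior to $A$. Suppose that for each $\rho>0$ there is $L$ such that, for all small $\mu$, all $\varepsilon$ and all $a_0\in A$, the expected time to reach $\{d\le\rho\}$ is at most $e^{L/\mu}$. Then the algorithm learns.*

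It is convenient to write (2.1) as
$$\tilde a=a+\mu\,\theta\,y\,\nabla f(a,x),\qquad \theta=1-y\,g(a,x)\in(0,2). \tag{3.4}$$
At a misclassified point, $\theta\ge1$ and $y=-\operatorname{sgn}f=-\operatorname{sgn}r$.

**Proof of Theorem 3.2:** By (3.1), $a^*$ is the only true parameter in $A$. Fix $\rho>0$. Continuity and compactness give $c,q>0$ with the following property: at each $a\in A$ with $d(a)\ge\rho$, the next example is, with probability at least $q$, misclassified and such that $y(a-a^*)^\top\nabla f\le-c$.

For small $\mu$ such an example reduces $d^2$ by at least $c\mu$, and projection does not increase $d$. Hence $\{d\le\rho\}$ is reached within $N=\lceil(\operatorname{diam}A)^2/(c\mu)\rceil$ steps with probability at least $q^N$. The expected time is at most $Nq^{-N}$, so Proposition 3.4 applies. ∎

### 3.2 Several true parameters

The estimate need not approach the target monotonically. We use the standard device of regarding the examples as controls [10, Chapter 7].

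**Definition 3.5** *A point $x\in\operatorname{int}X$ is a* mistake *for $a$ if $f(a,x)\ne0$ and $f(a,x)f^*(x)\le0$. A* correction *is a solution, on a compact time interval, of*
$$\dot a=-\operatorname{sgn}f(a,x)\,\nabla f(a,x), \tag{3.5}$$
*where $x$ is fixed and is a mistake throughout. A* route *is a finite concatenation of corrections.*

**Theorem 3.6** *Let $\Omega\subset\mathbb R^m$ be open and contain finitely many true parameters, all regular. Assume that from every point of $\Omega$, routes in $\Omega$ come arbitrarily close to one of them. Then for each compact $B\subset\Omega$ there is a compact $A_0$, with $B\subset A_0\subset\Omega$, such that the algorithm learns whenever $A_0\subset A\subset\Omega$ and $\Pi$ takes values in $B$.*

The set $B$ may be a single point, even a non-global local minimum of $J$.

**Proof:** About each true parameter fix a closed ball in $\Omega$ on which Lemma 3.3 applies. By compactness, each point of a closed shell in this ball starts a correction along which the distance to the centre decreases, by an amount depending only on the shell. So routes inside the ball come arbitrarily close to its centre.

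Let $\mathcal R$ be the set of points from which a route in $\Omega$ ends in the interior of one of the balls. A route remains a route when its starting point is moved slightly, so $\mathcal R$ is open. The assumption of the theorem is equivalent to $\mathcal R=\Omega$. Cover $B$ by finitely many compact neighbourhoods, each led into a ball by one choice of mistakes and durations. Let $A_0\subset\Omega$ be a compact neighbourhood of the balls and of all these routes.

Consider a correction with mistake $x$. The points within $\lambda$ of $x$ at which $f^*$ has sign opposite to $f(a,x)$ have positive probability, since $\partial f^*/\partial x\ne0$ on $\Gamma$. For small $\lambda$ they are misclassified by every parameter near the correction. For such examples (3.4) is an Euler step for (3.5), with time step between $\mu$ and $2\mu$ and an error $O(\lambda)$ in the vector field.

By Gronwall's inequality, recursion (2.1) therefore follows any given route to any given accuracy in $O(1/\mu)$ steps, with probability $e^{-O(1/\mu)}$. This is uniform in $\varepsilon$ and over a neighbourhood of the starting point.

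Fix $\rho>0$. Following a route from a point of $A$, the algorithm either reaches $\{d\le\rho\}$ or is sent to $B$. From $B$ it can follow a route to $\{d\le\rho\}$ without leaving $A_0$. Compactness of $A$ and $B$ makes the constants uniform, so the expected time is $e^{O(1/\mu)}$. Now apply Proposition 3.4. ∎

## 4 Application — Learning a Stripe

Let $f(a,x)=\eta-(a^\top x+1)^2$, where $0<\eta<1$. The existence of local minima for this parametrization was left open in [4].

**Theorem 4.1** *Let $X$ be convex with $0\in\operatorname{int}X$, and let the hyperplane $a^{*\top}x+1=-\sqrt\eta$ meet $\operatorname{int}X$. Then the projected algorithm learns on every compact convex $A$ with $a^*\in\operatorname{int}A$. Nevertheless, for any fixed density, $J$ has a non-global local minimum if $\|a^*\|$ is large and $\varepsilon$ is small.*

**Proof:** Put $\sigma=\sqrt\eta$, $u=a^\top x+1$ and $u^*=a^{*\top}x+1$. Then
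$$\nabla f=-2ux,\qquad \mathcal F=2(u-u^*)^2\,u\,(u+u^*).$$
The hyperplane $u^*=-\sigma$ misses the origin, so its points in $\operatorname{int}X$ span $\mathbb R^n$. Also $\partial f^*/\partial x=\pm2\sigma a^*\ne0$ on $\Gamma$. Thus $a^*$ is regular.

Given $a\ne a^*$, choose $x_-\in\operatorname{int}X$ with $u^*(x_-)=-\sigma$ and $(a-a^*)^\top x_-\ne0$. Let $x_+=\lambda x_-$, where $\lambda=(1-\sigma)/(1+\sigma)$. Then $x_+\in\operatorname{int}X$, $u^*(x_+)=\sigma$, and $u\ne u^*$ at both points.

If $u(x_-)<0$, then $\mathcal F(a,x_-)>0$. Otherwise $u(x_+)=1-\lambda+\lambda u(x_-)>0$, and $\mathcal F(a,x_+)>0$. In either case $f(a,\cdot)\neq0$ at the point found, so nearby points on one side of $\Gamma$ satisfy (3.1). Theorem 3.2 gives the first assertion.

For the second, choose $R$ so that the closed ball of radius $1/R$ about $0$ lies in $\operatorname{int}X$. The function $\Phi(a)=2\,\mathbb E\max(f(a,x),0)$ vanishes at $a=0$. It is positive on $\|a\|=R$, since $f(a,-a/R^2)=\eta$.

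As $\|a^*\|\to\infty$ the volume of the true stripe in $X$ tends to zero, so $J_0\to\Phi$ uniformly on $\|a\|\le R$. Hence for large $\|a^*\|>R$ and small $\varepsilon$, the minimum of $J$ on this ball is interior. It is not global, because $a^*$ is the only true parameter. ∎

## 5 Application — Learning an Intersection of Half Spaces

For $l\ge2$ and $e^p>l$, let
$$f(a,x)=1-\sum_{i=1}^l e^{-p(n_i^\top x+1)},\qquad a=(n_1,\dots,n_l)\in\mathbb R^{nl}.$$
The case $l=2$ is the other example left open in [4]. Equal normals remain equal under (2.1), so we take $\Omega$ to be the set where the $n_i$ are distinct.

Call a list of at least two vectors *free* if any two linearly independent integer coefficient vectors give linearly independent combinations of the list. Two vectors are free exactly when they are linearly independent. Almost every list in $\mathbb R^n$, $n\ge2$, is free.

**Theorem 5.1** *Let $n\ge3$, let $n_1^*,\dots,n_l^*$ be free, and let $\Gamma$ meet $\operatorname{int}X$. Then the true parameters are the $l!$ rearrangements of $a^*$, and the hypotheses of Theorem 3.6 hold on $\Omega$.*

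Put $w_i=-pn_i$, $v_i=-pn_i^*$ and $b=e^p$. Then $f=-S/b$ and $f^*=-S^*/b$, where
$$S(x)=\sum_i e^{w_i^\top x}-b,\qquad S^*(x)=\sum_i e^{v_i^\top x}-b.$$
Since $S^*$ is convex and $S^*(0)<0$, its gradient does not vanish on $\Gamma$. Fix a connected, relatively open piece $Y$ of the analytic hypersurface $\Gamma\cap\operatorname{int}X$.

If a sum of exponentials with positive coefficients is constant along a segment, its second derivative shows that all its exponents are orthogonal to the segment. By freeness, therefore, $Y$ lies in no hyperplane.

We use Ax's theorem [1, Theorem 3]. Let $z_1,\dots,z_h$ be analytic functions on a connected analytic manifold $Z$, with no nontrivial integer combination constant. The theorem says that $\mathbb C(z_i,e^{z_i})$ has transcendence degree at least $h+\operatorname{rank}(dz_1,\dots,dz_h)$ over $\mathbb C$. When $Z\subset\mathbb R^n$, adjoining a coordinate whose differential is independent of those already present raises the degree by one. Hence
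$$\text{the Zariski closure of }\{(x,e^{z_1},\dots,e^{z_h}):x\in Z\}\text{ has dimension at least }h+\dim Z. \tag{5.1}$$

**Lemma 5.2** *The vectors $\nabla f(a^*,x)$, $x\in Y$, span $\mathbb R^{nl}$. If $f(a,\cdot)=0$ on $Y$, then $a$ is a rearrangement of $a^*$.*

**Proof:** Let $\mathcal G$ be the additive group generated by the $v_i$ and $w_i$, and let $h$ be its rank. Using a basis of $\mathcal G$, regard $S$ and $S^*$ as Laurent polynomials in $h$ variables.

The $v_i$ are independent over $\mathbb Q$. After passing to a finer lattice, $S^*$ therefore becomes $t_1^D+\dots+t_l^D-b$ for some $D\geq1$. This polynomial is irreducible for $l\ge2$, so $S^*$ is irreducible. Apply (5.1) to $Y$ and the basis of $\mathcal G$. The Zariski closure in $\mathbb C^n\times(\mathbb C^*)^h$ must be the whole hypersurface $S^*=0$. So if a polynomial in $x$ with Laurent polynomial coefficients vanishes on $Y$, each coefficient is a multiple of $S^*$.

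Newton polytopes add under multiplication, and that of $S^*$ is an $l$-simplex. A nonzero multiple of $S^*$ thus has at least $l+1$ terms. If it has exactly $l+1$, their exponents are affinely independent over $\mathbb Q$.

If $\sum_i(\nu_i^\top x)e^{v_i^\top x}=0$ on $Y$, the coefficient of each coordinate of $x$ has at most $l$ terms and so vanishes. This proves the first assertion.

If $S=0$ on $Y$, then $S$ is a nonzero multiple of $S^*$ with at most $l+1$ terms. So the $w_i$ are independent over $\mathbb Q$, and $S$ too is irreducible. Hence $S=\lambda e^{u^\top x}S^*$. Each of $S$ and $S^*$ has $l\geq2$ coefficients equal to $1$ and constant term $-b$, which forces $\lambda=1$ and $u=0$. ∎

Call a subset of a manifold *thin* if it lies in a countable union of submanifolds of codimension at least two. Removing a closed thin set leaves a connected manifold connected.

**Lemma 5.3** *For all $a$ outside a thin set the following holds. If $Z\subset Y$ is a connected analytic manifold of dimension $n-2$ on which $f(a,\cdot)=0$, then the vectors $\nabla f(a,x)$, $x\in Z$, span $\mathbb R^{nl}$.*

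**Proof:** We require that the list $(w_1,\dots,w_l,v_1,\dots,v_l)$ be free and not lie in a two-dimensional subspace. Since $v_1$ and $v_2$ are independent, the second requirement fails only in codimension at least $2(n-2)$.

For the first, fix two independent integer coefficient vectors. If their $w$-parts are independent, the two combinations are dependent only in codimension $n-1$. Otherwise we may recombine them so that one involves only the $v_i$, and is therefore a fixed nonzero vector. The other is parallel to it only in codimension $n-1$, or never if it too involves only the $v_i$. The excluded set is thus thin.

Let $\Lambda\subset\mathbb Z^{2l}$ consist of the integer combinations of the functions $w_i^\top x$, $v_i^\top x$ which are constant on $Z$, and let $\kappa$ be its rank. If $\kappa\ge2$, freeness makes $Z$ an open piece of an affine subspace of codimension two. Both $S$ and $S^*$ are constant there, so all the $w_i$ and $v_i$ lie in its normal plane. This has been excluded, so $\kappa\le1$.

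Write $t_i=e^{w_i^\top x}$ and $t_i^*=e^{v_i^\top x}$. The points $(x,t,t^*)$, $x\in Z$, lie in the complex affine space $V$ given by
$$\sum_i t_i=b,\qquad\sum_i t_i^*=b$$
and, if $\kappa=1$, one nontrivial affine equation in $x$. Its dimension is $(2l-\kappa)+(n-2)$. By (5.1) these points are Zariski dense in $V$.

If $\kappa=1$, a nontrivial Laurent monomial in $(t,t^*)$ is then constant on $V$. But these $2l$ coordinates are nonconstant, pairwise nonproportional affine functions on $V$, so this contradicts unique factorization. Hence $\kappa=0$.

Finally, if $\sum_i(\nu_i^\top x)t_i$ vanishes on $Z$, it vanishes on $V$. Taking $t_i=b$ and the other $t_j=0$ gives $\nu_i=0$. ∎

**Proof of Theorem 5.1:** Lemma 5.2 identifies the true parameters and shows that they are regular. Let $Q=\Omega\setminus\mathcal R$, with $\mathcal R$ as in the proof of Theorem 3.6. The set $Q$ is closed in $\Omega$ and misses a neighbourhood of each true parameter. Routes in $\Omega$ which start in $Q$ stay in $Q$. We show that $Q$ is empty.

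Let $O$ be the set of $a$ for which $f(a,\cdot)$ takes both signs on $Y$. Let $\Omega_+$ be the set of $a\in\Omega$ at which the velocities (3.5), for mistakes $x\in Y$, positively span $\mathbb R^{nl}$. Both sets are open.

*Step 1: $O\setminus\Omega_+$ is thin.* The complement of $\Omega$ is thin. If $a\in O\cap\Omega$ and $a\notin\Omega_+$, some $\nu\ne0$ satisfies $f\,\nu^\top\nabla f\ge0$ on $Y$. Both $f$ and $\nu^\top\nabla f$ then vanish on the intersection of the closures, in $Y$, of $\{f>0\}$ and $\{f<0\}$.

The zero set of $f(a,\cdot)$ is nowhere dense in $Y$, so this intersection separates $Y$ and is not thin in $Y$. The proper analytic subset $\{f=\nu^\top\nabla f=0\}$ of $Y$ is a countable union of analytic submanifolds, and one of them must have dimension $n-2$. Thus $a$ lies in the exceptional set of Lemma 5.3.

*Step 2: $Q\cap O$ is thin.* First, $Q\cap\Omega_+$ is open. Otherwise there is $a'\notin Q$ so close to a point of $Q\cap\Omega_+$ that it has a nearest point $a''$ in $Q$, with $a''\in\Omega_+$. Some velocity at $a''$ has positive inner product with $a'-a''$. A short correction then produces a nearer point of $Q$, which is impossible.

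The set $O$ is the union of the sets
$$U=\{a:f(a,x)>0>f(a,x')\}$$
over linearly independent $x,x'\in Y$. Using $\alpha_i=w_i^\top x$ and $\alpha_i'=w_i^\top x'$ as coordinates identifies $U$ with
$$\Big\{\sum_i e^{\alpha_i}<b\Big\}\times\Big\{\sum_i e^{\alpha'_i}>b\Big\}\times\mathbb R^{l(n-2)}.$$
Hence $U$ is connected and has $a^*$ in its closure. By Step 1, $U\cap\Omega_+$ is connected and contains points arbitrarily near $a^*$. Its intersection with $Q$ is relatively open and closed, and so is empty. Thus $Q\cap O\subset O\setminus\Omega_+$.

*Step 3: each $a\in Q$ is a limit of interior points of $Q$.* This is the simplest case of Krener's accessibility argument [7]. By Lemma 5.2, $f(a,\cdot)$ is nonzero somewhere on $Y$, so $a$ misclassifies an open set. The $w_i$ are distinct, so the components of $\nabla f(a,\cdot)$ are linearly independent on that set.

Choose $nl$ mistakes with independent velocities and apply the corresponding corrections in turn. By the inverse function theorem, small positive durations give an open set of endpoints near $a$, all in $Q$. Together with Step 2, this also shows that $Q\cap O$ is empty.

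*Step 4: $Q$ is empty.* Fix $x_0\in Y$, which is nonzero, and let $H=\{a:f(a,x_0)=0\}$. Off $H$ the point $x_0$ is a mistake, and (3.5) reads
$$\dot w_i=-\operatorname{sgn}S(x_0)\;p^2b^{-1}\,e^{w_i^\top x_0}\,x_0.$$
The $w_i$ solve the same autonomous equation, so they remain distinct. Each $e^{-w_i^\top x_0}$ changes linearly in time, so the solution meets $H$ in finite time, and it does so transversally. The map sending $a$ to this meeting point is therefore continuous and open.

Also $O\cap H$ is dense in $H$. Indeed, adding to $w_1$ a small vector orthogonal to $x_0$ preserves $H$, and changes the gradient of $S$ at $x_0$ by a fixed positive multiple of that vector. As $n-1\ge2$, we can make this gradient not normal to $Y$, and then $a\in O$.

If $Q$ were nonempty it would contain an open set disjoint from $H$, by Step 3. Some solution starting there would meet $H$ in $O$. Stopping it just before $H$ would give a point of $Q\cap O$, a contradiction. ∎

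Theorem 5.1 could not have been obtained by excluding local minima. Take $a\in O$ outside the exceptional set of Lemma 5.3. As in Step 1, the zero set of $f(a,\cdot)$ in $Y$ contains a manifold of dimension $n-2$, and hence points $z_1,\dots,z_{nl}$ with independent vectors $\nabla f(a,z_i)$.

Let the density concentrate equally near these points, and equally on the two sides of $\Gamma$. Then $J_0$ tends locally uniformly to $(nl)^{-1}\sum_i|f(\cdot,z_i)|$, which has an isolated zero at $a$. So for a suitable admissible density and all small $\varepsilon$, $J$ has a non-global local minimum near $a$.

## 6 Nonuniformly Distributed Examples

Section 7 of [4] asks whether a change of distribution can create an attractor at infinity. It can. Let $X=[-2,2]\times[0,1]$, write $x=(\xi_1,\xi_2)$, take $a^*=0$, and put
$$f(a,x)=\xi_1+t-\tfrac12\xi_2t^3,\qquad t=\tanh a.$$
If $\xi_1$ is uniform and $\xi_2$ is independent of it with density $\varphi$, then
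$$J'(a)=(1-t^2)\int_0^1h\big(t-\tfrac12\xi_2t^3\big)\big(1-\tfrac32\xi_2t^2\big)\varphi(\xi_2)\,d\xi_2.$$
Here $h(u)=\frac1{2\pi}\int_{-2}^2\arctan\frac{\xi_1+u}{\varepsilon}\,d\xi_1$ is odd and strictly increasing.

Let $\varphi=1$ and $a>0$. The first two factors in the integral decrease with $\xi_2$ and have positive means, so Chebyshev's integral inequality gives $J'(a)>0$. Since $J'$ is odd, there is no attractor at infinity.

If instead $\varphi$ is concentrated near $1$, the integral at $t=1$ is close to $-h(1/2)/2<0$. Then $J'(a)<0$ for all large $a$, and there is an attractor at infinity.

The projected algorithm still learns. The parameter $a^*$ is regular, and each $a\ne0$ misclassifies $x=(-t/2,0)$, where $\mathcal F=a\,t\,(1-t^2)>0$. Theorem 3.2 applies to both densities, on any compact interval with $0$ in its interior.

## 7 Conclusions

For a regular target, learning from binary labels does not require good examples to dominate bad ones. It is enough that some sequence of mistakes leads to the target, and this property is the same for all admissible densities. We have verified it for stripes, and for generic intersections of half spaces when $n\ge3$.

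The results describe the long run. Our bound on the time to leave a local minimum is exponential in $1/\mu$, and we make no claim of efficiency. Intersections of half planes ($n=2$), degenerate targets and noisy labels are not covered.

## Appendix—Proof of Proposition 3.4

We use the squared distance to the target, as in the perceptron convergence proof [11], but raised to a power of order $1/\mu$. The passage from drift inequalities to long-run behaviour follows the usual pattern [10]. Constants do not depend on $\mu$ or $\varepsilon$, the value of $C$ may change, and $s$ is small throughout.

**The estimate near a true parameter.** Let $a^*$ be regular, and put $d=\|a-a^*\|$, $D=s+d^2$ and $\tilde D=s+\|\tilde a-a^*\|^2$. We claim that there are $\rho,K,c>0$ and $C_0\geq1$ such that
$$\mathbb E(\tilde D/D)^{K/\mu}\le\begin{cases}1-cd&\text{if }C_0s\le d\le\rho,\\ 1+Cs&\text{if }d<C_0s.\end{cases} \tag{A.1}$$

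By (3.4), $\tilde D=D+2\mu\zeta$, where
$$\zeta=\theta y\,(a-a^*)^\top\nabla f+\tfrac12\mu\theta^2\|\nabla f\|^2.$$
Hence $(\tilde D/D)^{K/\mu}\le e^{2K\zeta/D}$.

Put $u=yf(a,x)$ and $M=\{u\le0\}$. Off $M$ we have $\theta=\frac2\pi\arctan(\varepsilon/u)\le\min(1,\varepsilon/u)$. So $\theta u\le\varepsilon$ everywhere. Since $yr=u-|f^*|\le u$ and $(a-a^*)^\top\nabla f=r+O(d^2)$,
$$\zeta\le\theta yr+C(d^2+\mu)\le C_1D. \tag{A.2}$$
On the set $G_a$ of Lemma 3.3 we have $\theta yr\le-c_1d$, so
$$\zeta\le-c_1d+C_1D\quad\text{on }G_a. \tag{A.3}$$

Cover $\Gamma$ by finitely many boxes, in each of which one partial derivative of $f^*$ is bounded away from zero. The same holds for $f(a,\cdot)$ when $d$ is small, and $|f(a,\cdot)|$ is bounded away from zero on the rest of $X$. Hence $\mathbb P(|f(a,x)|\le t)\le Ct$ for all $t>0$.

On $M$ we have $|f|\le|r|\le Cd$, so $\mathbb P(M)\le Cd$. Moreover
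$$\mathbb E[\theta;M^c]\le\int_0^1\min(1,C\varepsilon/t)\,dt\le Cs.$$
Using (A.2) on $M$, and $\zeta\le C\theta(d+\mu)$ off $M$, we obtain
$$\mathbb E\max(\zeta,0)\le CdD+Cs(d+\mu)\le C_2(d+s)D. \tag{A.4}$$

Choose $K$ with $2KC_1\le1$ and $8KC_2\le c_1/4$. Since $e^z\le1+2\max(z,0)$ for $z\le1$, (A.2) and (A.4) give
$$\mathbb Ee^{2K\zeta/D}\le1+4KC_2(d+s).$$
This is the second case of (A.1).

In the first case $D/d\le\rho+1/C_0$. By (A.3) we can take $\rho$ so small and $C_0$ so large that $e^{2K\zeta/D}\le\frac12$ on $G_a$. Then
$$\mathbb Ee^{2K\zeta/D}\le1+8KC_2d-\tfrac12c_1d\le1-\tfrac14c_1d,$$
which proves (A.1).

**Drift on the whole of $A$.** From now on $d=d(a)$. Use common constants for all the true parameters in $A$. Take $\rho$ so small that the balls of radius $2\rho$ about them are disjoint and lie in $A$. Enlarge $C_0$ so that every update (2.1) has length at most $C_0s$, and assume $2C_0s\le\rho/8$. Call $\{d<C_0s\}$ the *core*.

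For a function $\Psi$ on $A$, write $\Delta\Psi(a)=\mathbb E[\Psi(a_{k+1})\mid a_k=a]-\Psi(a)$. Put
$$w(t)=\big(s+\min(t,\rho)^2\big)^{K/\mu},\qquad W(a)=w(d(a)).$$
By (A.1), and because $w(\rho)$ is the largest value of $w$,
$$\Delta W\le\begin{cases}Cs\,w(C_0s)&\text{on the core},\\-cdW&\text{if }C_0s\le d\le\rho,\\0&\text{if }d>\rho.\end{cases} \tag{A.5}$$

Let $T(a)\le e^{L/\mu}$ be the expected time to reach $\{d\le\rho/4\}$. Then $\Delta T=-1$ if $d>\rho/4$, $\Delta T=0$ if $d\le\rho/8$, and $\Delta T\le e^{L/\mu}$ in between. Set
$$b_1=\frac{8(e^{L/\mu}+1)}{c\rho\,w(\rho/8)}.$$
It follows that
$$\Delta(T+b_1W)\le-1\ \text{ if }d>\rho/8,\qquad\Delta(T+b_1W)\le0\ \text{ off the core}. \tag{A.6}$$

**Constant stepsize.** Let $2C_0s\le\delta\le\rho/8$, put $b_2=1/(c\delta\,w(\delta))$, and let $\Psi=T+(b_1+b_2)W$. By (A.5) and (A.6),
$$\Delta\Psi\le-\mathbf 1_{\{d\ge\delta\}}+Cs(b_1+b_2)\,w(C_0s).$$
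The function $\Psi$ is bounded, so the strong law for martingales with bounded increments gives $N^{-1}\sum_{k<N}\Delta\Psi(a_k)\to0$ almost surely. The left side of (3.2) is therefore at most
$$C\Big(\frac{w(C_0s)}{w(\delta)}+e^{L/\mu}\,\frac{w(C_0s)}{w(\rho/8)}\Big).$$

If $C_0^2s\le\frac12$ and $2C_0s\le t\le\rho$, then
$$\frac{w(C_0s)}{w(t)}\le\Big(1+\frac{t^2}{2s}\Big)^{-K/\mu}\le\Big(1+\frac{t^2}{s}\Big)^{-K/(2\mu)}.$$
For small $s$ we also have $e^{L/\mu}\le(1+\rho^2/(64s))^{K/(4\mu)}$. This proves (3.2), with $K/4$ in place of $K$.

For $\rho/8<\delta\le\operatorname{diam}A$, use the bound at $\rho/8$ and the inequality $1+\lambda z\ge(1+z)^\lambda$ for $0<\lambda<1$, reducing the exponent once more. Larger $\delta$ are trivial.

**Decreasing stepsize.** Consider first constant $\mu$ and $\varepsilon$. By (A.5) and Jensen's inequality, $\Delta\ln W\le-cC_0s$ when $C_0s\le d\le\rho$, and $\Delta\ln W\le0$ when $d>\rho$. With (A.6), this shows that
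$$T+b_1W+(cC_0s)^{-1}\ln W$$
has drift at most $-1$ off the core. Its oscillation is at most $e^{L'/\mu}$ for some $L'$, because $w(\rho)/w(\rho/8)\le64^{K/\mu}$ and $s\ge\mu$. By optional stopping, the expected time to reach the core is at most $e^{L'/\mu}$. Also $W(a_k)$, stopped on entering the core, is a positive supermartingale.

Now assume (3.3) and fix $0<\delta<\rho$. In the block of times $2^j\le k\le2^{j+1}$, define the core and $w$ using $\mu_j$ and $s_j$. For large $j$, consider three events.

1. *The core is not visited during the block.* By Markov's inequality this has probability at most $2^{-j}e^{L'/\mu_j}$. The bound is summable because $j\mu_j\to\infty$.

2. *A visit to the core is followed, within the block, by $d\ge\delta/2$.* There are at most $2^j$ possible times of departure from the core, and just after departure $d\le2C_0s_j$. The maximal inequality for $W$ bounds the probability by
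$$2^j\,\frac{w(2C_0s_j)}{w(\delta/2)}\le2^j\Big(\frac{8s_j}{\delta^2}\Big)^{K/\mu_j}.$$
This is summable because $j\mu_j/\ln(1/s_j)\to0$.

3. *The block starts with $d<\delta/2$, and $d\ge\delta$ occurs in it before the core is visited.* This has probability at most $w(\delta/2)/w(\delta)\le2^{-K/\mu_j}$. The bound is summable, since (3.3) gives $j\mu_j\le\ln(1/\mu_j)\le\ln j$ for large $j$.

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Excluding the first two shows that every late block ends with $d<\delta/2$. Excluding the last two then shows that $d<\delta$ throughout every late block.

As $\delta$ is arbitrary, $d(a_k)\to0$. The true parameters in $A$ are finite in number, $\Pi$ is not used near them, and the update lengths tend to zero. Hence $a_k$ converges to one of them. ∎
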